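# SpecLayer: Draft Design within 1 − 1/e of Optimal, and Why Doing Better Takes $n^{\Omega(k)}$ Time under Gap-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-draft speculative decoder consists of a joint distribution for its $k$ draft tokens and a verifier. SpecHub observed that the joint distribution is a design choice, and used it to trade acceptance against computation. We determine this trade-off in the worst case for one decoding step, when the drafter's knowledge is an explicitly given prior over target distributions on $n$ tokens.

An optimal design can be found in time $n^{O(k)}$ on priors of polynomial size. We present SpecLayer, which attains a $1-(1-1/k)^k>1-1/e$ fraction of the optimum after a single sort. It meets the corresponding bound for every prefix of its drafts at once. Our main theorem shows that there is essentially nothing in between. For every $\varepsilon>0$, approximating the optimum within $1-1/e+\varepsilon$ is NP-hard, and under the randomized Gap Exponential Time Hypothesis (Gap-ETH) it takes time $n^{\Omega(k)}$ for every sufficiently large $k$. This holds even if verification is free and some design is never rejected.

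We also show unconditionally that drafters which see only the mean of the prior, that is, a perfectly calibrated draft distribution, have optimal worst-case ratio $\Theta(\sqrt{k/n})$.

## 1 Introduction

Speculative decoding speeds up a language model by proposing tokens cheaply and verifying them in parallel, without changing the output distribution (Leviathan et al., 2023; Chen et al., 2023). Multi-draft methods propose $k$ candidates for the same position. Once the joint law $Q$ of the candidates is fixed, the best verifier solves an optimal transport problem (Z. Sun et al., 2023). For independent, identically distributed drafts this problem is now well understood.

SpecHub (R. Sun et al., 2024) drew attention to the other half of the problem, the choice of $Q$. Its authors gave a two-draft design that can outperform independent drafts even when those are verified optimally. This raises three questions. How close to the best design can an efficient drafter come? Can it do so without sacrificing the early drafts, which matter most in an unbalanced token tree? And what must it know about the target?

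We describe the drafter's knowledge by a prior $\mu$ over the target distribution $p$. Our benchmark is the best expected acceptance rate over all joint draft laws and all lossless verifiers. Table 1 summarizes the results.

| The drafter uses | Time | Best worst-case fraction of the optimum |
|---|---|---|
| only the mean of $p$ | unlimited | $\Theta(\sqrt{k/n})$ |
| only the law of each $p(x)$ | near-linear suffices | exactly $1-(1-1/k)^k$, over all $n$ |
| the whole prior | $O(n^{c_\varepsilon k})$ | at most $1-1/e+\varepsilon$, for large $k$, under Gap-ETH |
| the whole prior | $n^{O(k)}$ | $1$ |

*Table 1: Draft design for one decoding step. Running times refer to explicit priors of polynomial size.*

The third row is the main result (Theorem 1). In the worst case, any constant improvement on $1-1/e$ costs as much as exhaustive optimization, up to the constant in the exponent. The theorem also gives the limit when the drafter is allowed extra drafts. It further implies that the $1-1/e$ approximation algorithm for one-shot channel simulation of Oufkir et al. (2024) is optimal unless P = NP.

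The constant is familiar from maximum coverage (Feige, 1998; Manurangsi, 2020), but the hardness of coverage does not transfer directly. A draft set that meets the support of every target may still be rejected almost always, because the output must have the right probabilities. A hard instance has to publish the probabilities of a hidden random solution without revealing the solution. We arrange this by masking a satisfiability instance locally, and we show that the masking is compatible with a reduction of size $2^{O(N/k)}$ from formulas with $N$ clauses.

SpecLayer matches the bound (Theorem 2). It draws its drafts from successive quantile layers of the prior and verifies them by recursive rejection sampling. For a single value of $k$, the ratio also follows from the rounding argument of Oufkir et al. (2024). What SpecLayer adds is one draft sequence and one verifier that work for all prefixes simultaneously.

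Finally, Theorem 3 shows that the quantiles cannot be replaced by the mean. Any rule that builds $Q$ from a calibrated draft distribution alone can lose a factor of order $\sqrt{n/k}$. Such rules include top-$k$ drafting, sampling with or without replacement at any temperature, and SpecHub.

## 2 Background

**Drafting and verification.** Let $\mathcal V$ be a vocabulary of $n\ge2$ tokens, and let $p$ be the target distribution at the current position. The drafter samples $(X_1,\dots,X_k)\sim Q$ without seeing $p$. The verifier sees $p$ and the drafts, and outputs a token $Y$. It is *lossless* if $Y\sim p$. The optimal acceptance rate is

$$\alpha(Q,p)=\max\ \Pr\big[Y\in\{X_1,\dots,X_k\}\big],$$

where the maximum is over all couplings of $Q$ and $p$.

Let $\pi(x)$ be the probability that $x$ is among the drafts, so that $\sum_x\pi(x)\le k$. An accepted token must be both drafted and output. Hence

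$$\alpha(Q,p)\le\sum_x\min\{p(x),\pi(x)\},\tag{1}$$

$$\alpha(Q,p)\le\Pr\big[\{X_1,\dots,X_k\}\cap\operatorname{supp}p\ne\emptyset\big].\tag{2}$$

**Recursive rejection sampling (RRS).** Suppose the drafts are independent, with $X_i\sim q_i$. RRS (Miao et al., 2024) maintains residuals

$$r_0=p,\qquad \rho_i=\sum_x r_i(x),\qquad r_i=(r_{i-1}-\rho_{i-1}q_i)_+ .$$

It examines the drafts in order and accepts $X_i=x$ with probability $\min\{1,r_{i-1}(x)/(\rho_{i-1}q_i(x))\}$, stopping at the first acceptance. If every draft is rejected, it samples from $r_k/\rho_k$.

**Gap-ETH.** Call a 3-CNF formula *$\eta$-far* if every assignment violates at least an $\eta$ fraction of its clauses. We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017) in its standard bounded-occurrence form; see Manurangsi (2020).

> There are constants $\eta,\sigma>0$ and $d$ such that no bounded-error randomized algorithm running in time $O(2^{\sigma N})$ distinguishes satisfiable from $\eta$-far 3-CNF formulas with $N$ clauses, in which each variable occurs in at most $d$ clauses.

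## 3 Mathematical Formulation of Draft Design

### 3.1 The Optimal Design

Let $\mu$ be the conditional law of $p$ given everything the drafter knows. All priors in this paper are finitely supported. As an input, a prior is a list of rational probability vectors with rational weights. Define

$$\mathrm{OPT}_k(\mu)=\max_Q\ \mathbb E_{p\sim\mu}\,\alpha(Q,p).$$

This benchmark covers deterministic, independent, sparse and arbitrarily correlated drafts. It also covers schemes in which the drafter and verifier share randomness, since each such scheme induces a coupling.

The optimum is the value of a linear program. Take one copy of the reduced transport program of R. Sun et al. (2024) for each target, and make $Q$ a variable:

$$\max\ \sum_p\mu(p)\sum_{s\in\mathcal V^k}\sum_{x\in s}z_p(s,x)$$

subject to

$$z\ge0,\qquad \sum_{x\in s}z_p(s,x)\le Q(s),\qquad \sum_{s\ni x}z_p(s,x)\le p(x),\qquad \sum_sQ(s)=1 .$$

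Here $x\in s$ ranges over the distinct tokens of $s$. Every coupling gives a feasible $z_p$. Conversely, every feasible $z_p$ extends to a coupling by pairing the two leftover marginals, which have equal mass. An optimal design is therefore computable in time $n^{O(k)}$ times a polynomial in the size of $\mu$.

### 3.2 The Limit of Efficient Design

For $D\subseteq\mathcal V$, put

$$\operatorname{cov}(D)=\Pr_{p\sim\mu}[D\cap\operatorname{supp}p\neq\emptyset].$$

By (2), no verifier can accept more often than the expected coverage of the drafts.

**Theorem 1 (Hardness of draft design).** *Fix $\varepsilon\in(0,1)$. Consider the problem of distinguishing, given $(\mu,k)$, between*

- ***Yes:*** *$\mathrm{OPT}_k(\mu)=1$;*
- ***No:*** *$\operatorname{cov}(D)\le1-e^{-|D|/k}+\varepsilon$ for every $D\subseteq\mathcal V$.*

*The following hold even for priors of description length $n^{O_\varepsilon(1)}$.*

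*(a) The problem is NP-hard when $k$ is part of the input.*

*(b) Assume Gap-ETH. There are $c_\varepsilon>0$ and $k_\varepsilon$ such that, for every fixed $k\ge k_\varepsilon$, no bounded-error randomized algorithm solves the problem in time $O(n^{c_\varepsilon k})$.*

*Proof.* See Appendix A. ∎

The next three consequences are proved in Appendix A.5. The first concerns drafters that only sample, and never write down $Q$ or a verifier.

**Corollary 1 (Sampling good drafts is hard).** *Fix $\lambda,\varepsilon>0$. Suppose a randomized algorithm, given $(\mu,k)$ with $\mathrm{OPT}_k(\mu)=1$, outputs at most $\lambda k$ tokens whose law $Q$ satisfies*

$$\mathbb E_\mu\,\alpha(Q,p)\ge1-e^{-\lambda}+\varepsilon .$$

*Then it does not run in polynomial time unless NP = RP. Under Gap-ETH, it needs time $n^{\Omega(k)}$ for every sufficiently large fixed $k$.*

The curve $1-e^{-\lambda}$ is attained. With $K$ independent drafts, the method of Oufkir et al. (2024) achieves $(1-e^{-K/k})\,\mathrm{OPT}_k$; Appendix B.3 recalls the argument.

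Freedom to choose the shape of a token tree does not remove the gap. The *accepted length* of a tree is the length of the longest prefix of the output that it contains.

**Corollary 2 (Token trees).** *Let $H\ge1$, and let the target output a token from $p\sim\mu$ repeated $H$ times. In the Yes case of Theorem 1, some random tree with at most $kH$ draft nodes has accepted length $H$ with probability one. In the No case, every such tree drawn independently of $p$ has expected accepted length at most $(1-1/e+\varepsilon)H$, under any lossless verifier.*

In one-shot channel simulation, a sender and receiver with shared randomness imitate a channel using one of $k$ messages. The success probability is one minus the largest total variation error over the channel's inputs.

**Corollary 3 (Channel simulation).** *For classical channels, the optimal success probability is NP-hard to approximate within $1-1/e+\varepsilon$, for every $\varepsilon>0$. The least number of messages that allows exact simulation is NP-hard to approximate within any constant factor.*

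## 4 SpecLayer

Call a pair $(x,\theta)\in\mathcal V\times[0,1)$ a *cell*. Give the cells the product of counting measure and Lebesgue measure, and define

$$F(x,\theta)=\Pr_{p\sim\mu}[p(x)>\theta].$$

Then $\mathbb E\min\{p(x),\pi(x)\}=\int_0^{\pi(x)}F(x,\theta)\,d\theta$. So $F(x,\theta)$ is the marginal value, in the bound (1), of drafting $x$ slightly more often than $\theta$. SpecLayer spends each draft on the most valuable cells that remain.

The input is $F$ or an estimate $G$ of it. We require each $G(x,\cdot)$ to be a nonincreasing, right-continuous step function with finitely many steps and values in $[0,1]$.

**Algorithm (SpecLayer, for $k\le n$).**

1. Sort the steps of $G$ by decreasing value. Break ties by token, then by increasing $\theta$.
2. Cut the sorted list into consecutive *layers* of measure one. When a step is split, its lower part comes first.
3. Let $q_i(x)$ be the measure of the cells of token $x$ in layer $i$.
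4. Draw $X_i\sim q_i$ independently for $i=1,\dots,k$, and verify with RRS.

For a prior with $m$ targets and $G=F$, the layers take $O(nm\log(nm))$ arithmetic operations to construct. Drafting and verification take $O(nk)$.

Two familiar methods are special cases. If every target is a point mass, the layers are single tokens and SpecLayer is top-$k$ drafting. If the target is known, the first layer is the target itself.

As an intermediate example, let $p=(0.5,0.5,0)$ with probability $0.6$, and $p=(0.5,0,0.5)$ otherwise. One draft from the mean $(0.5,0.3,0.2)$ is accepted with probability $0.76$. The first layer is $(0.5,0.5,0)$, and a draft from it is accepted with probability $0.80$.

**Analysis.** Write $\gamma_j=1-(1-1/j)^j$. This sequence decreases from $\gamma_1=1$ to $1-1/e$.

**Theorem 2 (Guarantee for every prefix).** *SpecLayer is lossless for every $p$. Let $\Delta=\int(G-F)^2$, and let $A_j$ be the probability, averaged over $\mu$, that one of the first $j$ drafts is accepted. Then*

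$$A_j\ge\gamma_j\big(\mathrm{OPT}_j(\mu)-\sqrt{2j\Delta}\big)\qquad\text{for every }j\le k .$$

*In particular, for $G=F$ the first draft is exactly optimal, and every prefix achieves at least $1-1/e$ of the optimum for its length.*

*Proof.* See Appendix B. ∎

**Unbalanced trees.** R. Sun et al. (2024) note that improving total acceptance may harm the early drafts, which have the largest subtrees. Suppose that accepting draft $j$ has a value $v_j$ that depends only on its position, with $v_1\ge\dots\ge v_k\ge v_{k+1}=0$. The expected value of any scheme is

$$\sum_j(v_j-v_{j+1})\Pr[\text{one of the first }j\text{ drafts is accepted}]\ \le\ \sum_j(v_j-v_{j+1})\,\mathrm{OPT}_j .$$

So SpecLayer with $G=F$ obtains at least $\gamma_k$ of the best possible value, for all such $v$ at once.

**Learning the layers.** The full prior is not needed. Consider the loss

$$\int\big(G(x,\theta)-\mathbf 1[p(x)>\theta]\big)^2,$$

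which is the continuous ranked probability score (Matheson and Winkler, 1976) summed over tokens. Its expectation is minimized at $G=F$, and its excess risk is exactly $\Delta$. Theorem 2 thus turns excess risk into an acceptance guarantee.

If $G$ is the empirical version of $F$ from $s$ independent targets, then $\mathbb E\Delta=s^{-1}\int F(1-F)\le1/s$, because $\int F=1$. The expected error term is at most $\sqrt{2j/s}$, whatever the vocabulary size.

## 5 What the Drafter Must Know

A draft model that minimizes expected cross-entropy outputs the mean $q=\mathbb E_\mu\,p$. SpecLayer uses more, namely the law of each $p(x)$, but ignores dependence between tokens. We now determine the cost of both restrictions. The *ratio* of a design $Q$ on $\mu$ is $\mathbb E_\mu\,\alpha(Q,p)/\mathrm{OPT}_k(\mu)$.

**Theorem 3 (Restricted information).** *Allow unlimited computation and optimal verification.*

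*(a) For $1\le k<n$, the best worst-case ratio of a rule that chooses $Q$ from the mean $q$ alone lies between $0.3\sqrt{k/n}$ and $3\sqrt{k/n}$.*

*(b) For each $k$, the best worst-case ratio, over all vocabulary sizes, of a rule that chooses $Q$ from $F$ alone is exactly $\gamma_k$.*

*Proof.* See Appendix C. ∎

The loss in (a) is not confined to tiny acceptance rates. If $2k$ divides $n$, the same proof gives, for every mean-based rule, a prior on which the optimum is at least $1/2$ and the rule achieves at most $1/4+k/n$.

## 6 Related Work

**Verification.** Z. Sun et al. (2023) introduced the transport formulation and a verifier within $1-1/e$ of optimal. Their benchmark keeps the draft law fixed, whereas ours ranges over all draft laws. Khisti et al. (2025) gave a canonical decomposition of the optimal verifier. Hu et al. (2025) expressed its value as a subset minimization. Thomas and Pal (2025) and QuotaAccept (2026) give efficient verifiers for i.i.d. drafts. Theorem 1 allows unlimited verification, so progress on verifiers cannot avoid it.

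**Draft design.** After SpecHub, Hu et al. (2025) studied drafts consisting of the top $k-1$ tokens and one sample. Samarin et al. (2026) train drafters directly for acceptance, and Liu et al. (2026) recalibrate them. Pan (2026) shows, in a two-token model, that sampled chains favor the median of the target probability and deterministic trees favor its mean. The first layer of SpecLayer extends the median rule. Huang et al. (2026) build trees from mixture drafters. We know of no earlier hardness result for optimizing the joint draft law.

**Channel simulation.** Oufkir et al. (2024) round a linear relaxation with ratio $1-(1-1/k)^K$, and show that $1-1/e$ is tight against that relaxation. Theorem 3(b) uses a planted version of their example. Corollary 3 extends tightness to all polynomial-time algorithms, unless P = NP. Barman and Fawzi (2018) proved the analogous statement for channel coding.

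**Proof techniques.** Our hashing gadget adapts the partition systems of Feige (1998). Grouping constraints into $k$ random bundles and testing $t$ of them at a time follows Manurangsi (2020), who proved the $n^{\Omega(k)}$ bound for maximum coverage. Our bundles differ from his, and we analyze them directly by dependent random choice (see Fox and Sudakov, 2011).

Randomizing a proof so that its local views are predictable comes from zero-knowledge proofs. Feige and Kilian (1998) and Feige et al. (2002) used this idea for inapproximability. Our mask is a form of the one-time truth table (Ishai et al., 2013).

## 7 Conclusion

Under Gap-ETH and for large $k$, the worst-case trade-off in one-step draft design has two regimes. A single sort gives $1-1/e$ of the optimum. Any larger constant requires time $n^{\Omega(k)}$, and time $n^{O(k)}$ gives the optimum itself. The information available to the drafter has a much larger effect: replacing a calibrated mean by per-token quantiles raises the worst-case ratio from $\Theta(\sqrt{k/n})$ to a constant.

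## Limitations

The results are worst-case statements over priors, and we report no experiments. Priors that arise from real language models may permit better ratios. The threshold $k_\varepsilon$ in Theorem 1(b) is large, so that bound says nothing about small values such as $k=2$. The guarantees for SpecLayer concern one step, and we do not claim the same ratio for a deep tree. SpecLayer also needs estimates of $F$, which standard draft models do not output.

## Appendix A: Hardness of Draft Design

We first mask a formula so that its local views are uniformly distributed (A.1). We then define agreement systems and convert them to priors (A.2). Finally, we build agreement systems from the masked formula in two ways, one for each part of Theorem 1 (A.3 and A.4).

### A.1 Masking a Formula

Let $\Phi$ be a 3-CNF formula with $N$ clauses. Regard a clause $\psi$ as a function $\mathbb F_2^{\operatorname{var}(\psi)}\to\mathbb F_2$ that equals $1$ when the clause is satisfied.

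For each variable $v$, introduce two bits $\xi_v$ and $y_v$. For each clause $\psi$, introduce a bit $z_\psi$ and two tables of bits $M_\psi,T_\psi$, indexed by $\mathbb F_2^{\operatorname{var}(\psi)}$. Write $\xi_\psi,y_\psi$ for the restrictions of $\xi,y$ to $\operatorname{var}(\psi)$. Each clause gives three *constraints*, with arithmetic in $\mathbb F_2$:

| Bits of the constraint | Condition |
|---|---|
| $\xi_\psi,\ M_\psi,\ T_\psi$ | $T_\psi(u)=\psi(u+\xi_\psi)+M_\psi(u)$ for all $u$ |
| $y_\psi,\ M_\psi,\ z_\psi$ | $z_\psi=M_\psi(y_\psi)$ |
| $y_\psi,\ T_\psi,\ z_\psi$ | $T_\psi(y_\psi)+z_\psi=1$ |

There are $3N$ constraints. Each has at most 19 bits and is satisfiable on its own. Two distinct constraints *conflict* if their clauses are equal or share a variable. Distinct constraints that do not conflict have no bit in common.

**Lemma 1 (Masking).**

*(i) If an assignment of the bits satisfies all three constraints of $\psi$, then $y+\xi$ satisfies $\psi$.*

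*(ii) If $\Phi$ is satisfiable, there is a random assignment that satisfies all constraints and has the following property. For every family of pairwise non-conflicting constraints, its restriction to their bits is uniform over the assignments that satisfy the family.*

*Proof.* For (i), the three conditions give

$$1=T_\psi(y_\psi)+M_\psi(y_\psi)=\psi(y_\psi+\xi_\psi).$$

For (ii), fix a satisfying assignment $x$ of $\Phi$. Choose $\xi$ and all tables $M_\psi$ independently and uniformly. Put $y=x+\xi$, and define $T_\psi$ and $z_\psi$ by the first two conditions. The third condition holds because $x$ satisfies $\psi$.

The satisfying assignments of the three constraints are freely parametrized by $(\xi_\psi,M_\psi)$, $(y_\psi,M_\psi)$ and $(y_\psi,T_\psi)$, respectively. The first two pairs are clearly uniform. So is the third, because given $\xi$ the table $T_\psi$ is a fixed shift of $M_\psi$.

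All bits in a constraint of $\psi$ are functions of $(\xi_\psi,M_\psi)$. Pairwise non-conflicting constraints therefore depend on disjoint sets of random bits, and their restrictions are mutually independent. ∎

### A.2 From Agreement Systems to Priors

A *$t$-ary agreement system* consists of disjoint nonempty finite label sets $\Sigma_1,\dots,\Sigma_k$ and an explicitly listed distribution over *tests*. A test is a tuple $e=(i_1,\dots,i_t;\phi)$, where $i_j\in[k]$ and $\phi$ is a function on $\Sigma_{i_1}\cup\dots\cup\Sigma_{i_t}$. Indices may repeat. For each $j$, we require $i_j$ to be uniform on $[k]$ under the test distribution. A *labeling* selects one $a_i\in\Sigma_i$ for each $i$.

- The system is *uniformly satisfiable* if there is a random labeling in which each $a_i$ is uniform on $\Sigma_i$ and, with probability one, $\phi(a_{i_1})=\dots=\phi(a_{i_t})$ for every test.
- The system is *$\delta$-sound* if $\Pr_e[\phi(a_{i_j})=\phi(a_{i_{j'}})]\le\delta$ for every labeling and all $j\ne j'$.

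**Lemma 2 (Conversion).** *For every $\varepsilon\in(0,1)$, there are $t\ge2$, $\delta>0$ and a polynomial-time map from $t$-ary agreement systems with $k$ label sets to pairs $(\mu,k)$. It maps uniformly satisfiable systems to Yes instances of Theorem 1, and $\delta$-sound systems to No instances.*

*Proof.* Put $\lambda_0=\ln(1/\varepsilon)$. The No condition is automatic when $|D|\ge\lambda_0k$. Choose, in this order:

- a power of two $t\ge2$ such that $(1-1/t)^{t\lambda}\ge e^{-\lambda}-\varepsilon/3$ for all $\lambda\in[0,\lambda_0]$;
- an integer $w\ge3t\lambda_0/\varepsilon$;
- $\delta=\varepsilon/(3w^2t^2)$.

*A preliminary check.* Call the system *balanced* if, for each test, the law of $\phi(a)$ for uniform $a\in\Sigma_{i_j}$ does not depend on $j$. This can be checked in polynomial time, and every uniformly satisfiable system is balanced. If the check fails, output the uniform prior over the point masses on $k\lceil\lambda_0/\varepsilon\rceil+1$ tokens, which is a No instance. Assume from now on that the system is balanced.

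*Construction.* Let $\mathcal V=\Sigma_1\cup\dots\cup\Sigma_k$ and $n=|\mathcal V|$. Sample a test $e$. Then sample a function $h$ from the image of $\phi$ to $[t]$ whose values are uniform and $w$-wise independent.

A family of at most $(2\max\{n,t\})^w$ functions suffices. Embed the image in the smallest field of characteristic two with at least $\max\{n,t\}$ elements. Evaluate a random polynomial of degree less than $w$, and keep $\log_2t$ coordinates.

For $i\in\{i_1,\dots,i_t\}$ and $a\in\Sigma_i$, define

$$p_{e,h}(a)=\frac{\mathbf 1[\,i_{h(\phi(a))}=i\,]}{|\Sigma_i|},$$

and give all other tokens mass zero. The total mass is

$$\sum_{j=1}^t\ \Pr_{a\in\Sigma_{i_j}}[h(\phi(a))=j]=1,$$

by balance. Let $\mu$ be the law of $p_{e,h}$.

*Yes case.* Draft the $k$ tokens $a_1,\dots,a_k$ of the random labeling. Given the target $p_{e,h}$, let $b$ be the common value of the $\phi(a_{i_j})$, and output the draft $a_{i_{h(b)}}$.

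For an index $i$ of the test, a token $a\in\Sigma_i$ is output exactly when $a_i=a$ and $i_{h(\phi(a))}=i$. This has probability $p_{e,h}(a)$. The verifier is therefore lossless and always accepts.

*No case.* Fix $D\subseteq\mathcal V$ with $\lambda=|D|/k\le\lambda_0$, and put $L_i=D\cap\Sigma_i$. For a test $e$, let

$$Z=\sum_{j=1}^t|L_{i_j}|,\qquad B_j=\phi(L_{i_j}).$$

Then $\mathbb EZ=t\lambda$. Call the test *regular* if $Z\le w$ and $B_1,\dots,B_t$ are pairwise disjoint.

Markov's inequality gives $\Pr[Z>w]\le\varepsilon/3$. To bound overlaps, form a labeling by choosing each $a_i$ independently and uniformly from $L_i$, or arbitrarily if $L_i$ is empty. Suppose a test has $Z\le w$ and $B_j\cap B_{j'}\neq\emptyset$ for some $j\ne j'$. Then $\phi(a_{i_j})=\phi(a_{i_{j'}})$ with probability at least $w^{-2}$, and with probability one if $i_j=i_{j'}$. By soundness, such tests have total probability at most $w^2t^2\delta=\varepsilon/3$. So a test is regular with probability at least $1-2\varepsilon/3$.

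The set $D$ misses $\operatorname{supp}p_{e,h}$ exactly when $h(b)\ne j$ for all $j$ and all $b\in B_j$. For a regular test, these conditions involve at most $w$ distinct points, each once. They hold with probability

$$(1-1/t)^{\sum_j|B_j|}\ge(1-1/t)^Z .$$

Jensen's inequality now gives

$$1-\operatorname{cov}(D)\ \ge\ \mathbb E(1-1/t)^Z-\tfrac{2\varepsilon}3\ \ge\ (1-1/t)^{t\lambda}-\tfrac{2\varepsilon}3\ \ge\ e^{-\lambda}-\varepsilon. \qquad\blacksquare$$

In A.3 and A.4, $t$ and $\delta$ are the constants of Lemma 2.

### A.3 Proof of Theorem 1(a)

We use two standard results.

- *The PCP theorem.* For some $\eta>0$, it is NP-hard to distinguish satisfiable from $\eta$-far 3-CNF formulas.
- *Parallel repetition* (Raz, 1998). If a two-prover game has value at most $1-\eta'$, its $\nu$-fold repetition has value at most $2^{-c\nu}$. Here $c>0$ depends only on $\eta'$ and the sizes of the answer sets.

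Mask $\Phi$, and consider the following game. The first prover receives a uniform constraint and returns an assignment that satisfies it. The second prover receives a uniform bit position of that constraint and returns a value for it. They win if their answers agree.

Suppose $\Phi$ is $\eta$-far. By Lemma 1(i), the second prover's assignment violates at least $\eta N$ of the $3N$ constraints. On each of these, the provers differ in at least one of at most 19 positions. So the value is at most $1-\eta/57$. Choose a constant $\nu$ for which the repeated game then has value at most $\delta$.

Define an agreement system whose indices are the $\nu$-tuples of constraints. A label is a $\nu$-tuple of satisfying assignments, one for each coordinate, tagged by its index. To generate a test, sample the second prover's question in the repeated game. Then sample $i_1,\dots,i_t$ independently from the conditional law of the first prover's question. The function $\phi$ reads the queried position in each coordinate. Each $i_j$ is uniform, and the system has polynomial size.

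If $\Phi$ is satisfiable, use an independent copy of the assignment from Lemma 1(ii) in each coordinate. Every label is then uniform and every test agrees, so the system is uniformly satisfiable.

If $\Phi$ is $\eta$-far, take any labeling. Let the first prover answer $a_i$ on question $i$. Let the second prover sample an index $i'$ conditionally on its own question, and answer $\phi(a_{i'})$. For any $j\ne j'$, they win with probability $\Pr_e[\phi(a_{i_j})=\phi(a_{i_{j'}})]$. This is at most $\delta$, so the system is $\delta$-sound.

Lemma 2 completes the reduction. Since $n\ge k\ge N$, the prior has description length polynomial in $n$. ∎

### A.4 Proof of Theorem 1(b)

We begin with a standard form of dependent random choice. For a relation $\mathcal A\subseteq[k]\times\Omega$, call $\omega$ a *common neighbor* of $i$ and $i'$ if $(i,\omega),(i',\omega)\in\mathcal A$.

**Lemma 3.** *Let $\mathcal A\subseteq[k]\times\Omega$ have density at least $\delta$. Let $0<\zeta<1$ and $\beta=\zeta\delta^2/2$. There is a set $W\subseteq[k]$ with $|W|\ge\delta k/2$ such that all but a $\zeta$ fraction of the pairs in $W\times W$ have at least $\beta|\Omega|$ common neighbors.*

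*Proof.* Choose $\omega$ uniformly, and let $W=\{i:(i,\omega)\in\mathcal A\}$. Then $\mathbb E|W|^2\ge\delta^2k^2$. Let $J$ count the pairs in $W\times W$ with fewer than $\beta|\Omega|$ common neighbors. A pair with so few common neighbors lies in $W\times W$ with probability less than $\beta$, so $\mathbb EJ\le\beta k^2$.

Hence some $\omega$ satisfies $|W|^2-J/\zeta\ge\delta^2k^2/2$. Both claims follow. ∎

**Lemma 4 (Bundling).** *Fix $t\ge2$, $d\ge1$ and $\delta,\eta\in(0,1)$. There are constants $A$ and $k_0$ such that, for every fixed $k\ge k_0$, a randomized construction does the following. It maps a 3-CNF formula $\Phi$ with $N$ clauses and at most $d$ occurrences per variable to a $t$-ary agreement system with $k$ label sets and $k^t$ tests. For sufficiently large $N$, with probability at least $0.99$:*

1. *every label set has at most $2^{AN/k}$ elements;*
2. *if $\Phi$ is satisfiable, the system is uniformly satisfiable;*
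3. *if $\Phi$ is $\eta$-far, the system is $\delta$-sound.*

*The running time is polynomial in $N$ and the number of labels, with exponent independent of $k$.*

*Proof.* Put $\zeta=\eta/(216d)$ and $\beta=\zeta\delta^2/2$. Choose an integer $C$, and then $k_0$, such that

$$2e^{-\delta C/2}\le\zeta,\qquad e^{-\beta C}\le\zeta,\qquad 18d(Ct)^2/k_0\le\zeta.\tag{3}$$

*Construction.* Mask $\Phi$. Each constraint conflicts with at most $9d$ others. Every constraint $\kappa$ draws $C$ *leaders* from $[k]$ and $C$ *contexts* from $\Omega=[k]^{t-1}$. All draws are independent and uniform. Let $I(\kappa)$ be the set of at most $Ct$ indices that occur in the draws of $\kappa$. Define the bundles

$$\mathcal C_i=\{\kappa:\ i\in I(\kappa),\text{ and }i\notin I(\kappa')\text{ for every }\kappa'\text{ that conflicts with }\kappa\}.$$

The constraints in a bundle are pairwise non-conflicting.

Let $S_i$ be the set of bits in the constraints of $\mathcal C_i$. Let $\Sigma_i$ be the set of assignments to $S_i$ that satisfy $\mathcal C_i$, tagged by $i$. It is a product of nonempty sets, one for each constraint, so it is nonempty and easy to list.

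A test chooses $(i_1,\dots,i_t)$ uniformly from $[k]^t$. Its function $\phi$ restricts a label to $S_{i_1}\cap\dots\cap S_{i_t}$ and discards the tag.

*Size.* The number of constraints $\kappa$ with $i\in I(\kappa)$ is binomial, with mean at most $3CtN/k$. For large $N$, Hoeffding's inequality shows that all $k$ bundles have at most $6CtN/k$ constraints, with probability at least $0.995$. This gives item 1 with $A=114Ct$.

*Completeness.* Restrict the random assignment of Lemma 1(ii) to each $S_i$. Each restriction is uniform on $\Sigma_i$, because a bundle contains no conflict. Every test agrees, because all labels come from one assignment. So item 2 holds for every outcome of the draws.

*A property of the draws.* For each relation $\mathcal A\subseteq[k]\times\Omega$ of density at least $\delta$, fix a set $W$ as in Lemma 3. This choice does not depend on the draws. Relative to $\mathcal A$, make the following definitions.

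- The *representative* $\operatorname{rep}(\kappa)$ is the first leader of $\kappa$ that lies in $W$, if there is one.
- A constraint $\kappa$ is *served* if it has a representative and $I(\kappa)\cap I(\kappa')=\emptyset$ for every conflicting $\kappa'$. In that case $\kappa\in\mathcal C_i$ for all $i\in I(\kappa)$.
- An ordered conflicting pair $(\kappa,\kappa')$ is *linked* if both constraints are served and some context of $\kappa$ is a common neighbor of $\operatorname{rep}(\kappa)$ and $\operatorname{rep}(\kappa')$.
- A clause is *good* if $(\kappa,\kappa')$ is linked for each of its three constraints $\kappa$ and every $\kappa'$ that conflicts with $\kappa$. Otherwise it is *bad*.

Fix $\mathcal A$. A constraint fails to be served with probability at most $e^{-\delta C/2}+9d(Ct)^2/k$.

Now take a conflicting pair, and condition only on the existence of both representatives. They are then independent and uniform on $W$, and independent of the contexts. By Lemma 3, the probability that no context of $\kappa$ is a common neighbor is at most $\zeta+e^{-\beta C}$.

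By (3) and a union bound, the pair fails to be linked with probability at most $4\zeta$. A clause involves at most $27d$ pairs. So it is bad with probability at most $108d\zeta=\eta/2$.

The status of a clause depends only on the draws of constraints within distance two of its own constraints in the conflict graph. Changing the draws of one constraint therefore changes the status of at most $(9d+1)^2$ clauses. McDiarmid's inequality gives

$$\Pr[\text{at least }\eta N\text{ clauses are bad}]\le\exp\!\Big(-\frac{\eta^2N}{6(9d+1)^4}\Big).$$

There are at most $2^{k^t}$ relations, a number independent of $N$. So for large $N$, with probability at least $0.995$,

$$\text{every }\mathcal A\text{ of density at least }\delta\text{ has fewer than }\eta N\text{ bad clauses.}\tag{4}$$

*Soundness.* Assume (4), and suppose that a labeling $(a_i)$ violates $\delta$-soundness. The tests are symmetric, so we may take the violating positions to be $1$ and $2$. The relation

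$$\mathcal A=\big\{(i,\omega):\ a_i\text{ and }a_{\omega_1}\text{ agree on }S_i\cap S_{\omega_1}\cap\dots\cap S_{\omega_{t-1}}\big\}$$

then has density greater than $\delta$. Use the definitions above for this relation. If $\kappa$ is served, the label $a_{\operatorname{rep}(\kappa)}$ assigns all bits of $\kappa$ and satisfies it.

Suppose $(\kappa,\kappa')$ is linked through the context $\omega$, and let $b$ be a bit of both constraints. Both are served, so $b\in S_{\operatorname{rep}(\kappa)}$ and $b\in S_{\operatorname{rep}(\kappa')}$. Every $\omega_j$ lies in $I(\kappa)$, so also $b\in S_{\omega_j}$ for all $j$. Since $\omega$ is a common neighbor,

$$a_{\operatorname{rep}(\kappa)}(b)=a_{\omega_1}(b)=a_{\operatorname{rep}(\kappa')}(b).\tag{5}$$

We now define a global assignment. Fix an order on the constraints. Give each bit $b$ the value $a_{\operatorname{rep}(\kappa')}(b)$, where $\kappa'$ is the first served constraint that contains $b$. If there is none, use the value zero.

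Let $\kappa$ be a constraint of a good clause. It is served, because it is linked to the other constraints of that clause. For each bit $b$ of $\kappa$, the constraint that determines $b$ is either $\kappa$ itself or conflicts with $\kappa$. By (5), the global assignment agrees with $a_{\operatorname{rep}(\kappa)}$ at $b$. Hence it satisfies $\kappa$.

By Lemma 1(i), the resulting vector $y+\xi$ satisfies every good clause. By (4), $\Phi$ is not $\eta$-far. This proves item 3. ∎

**Completing the proof.** Let $\eta,\sigma,d$ be the constants of Gap-ETH. Take $A$ and $k_0$ from Lemma 4, and put $c_\varepsilon=\sigma/(2A)$.

Fix $k\ge k_0$. Apply Lemma 4, aborting if a bundle exceeds its size bound, and then apply Lemma 2. For large $N$, the resulting prior has $k\le n\le k2^{AN/k}$ tokens. There are only $k^t\le n^t$ tests. So the prior has description length $n^{O(1)}$ and is built in time $(nN)^{O(1)}$, with exponents independent of $k$. For all $k$ beyond some $k_\varepsilon$, this time is $O(2^{\sigma N/2})$.

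An algorithm with running time $O(n^{c_\varepsilon k})$ would process this prior in time $O(2^{\sigma N/2})$, since $k$ is fixed. A constant number of repetitions reduces its error below $0.1$. It would then distinguish satisfiable from $\eta$-far formulas with error at most $0.11$, contradicting Gap-ETH. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** We may assume $\varepsilon<1$. Apply Theorem 1 with $\varepsilon/3$. Fix a rational threshold between $1-e^{-\lambda}+\varepsilon/3$ and $1-e^{-\lambda}+2\varepsilon/3$. Run the drafter within its time bound, and discard any output with more than $\lambda k$ tokens. Compute the coverage of the output.

In the No case, the coverage never exceeds the threshold. In the Yes case, its expectation is at least $1-e^{-\lambda}+\varepsilon$ by (2), so it exceeds the threshold with probability at least $\varepsilon/3$. Thus $O(1/\varepsilon)$ runs distinguish the two cases with one-sided error. ∎

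**Corollary 2.** In the Yes case, extend each of the $k$ drafts to a path of length $H$.

In the No case, fix a tree, and let $D_h$ be the set of first tokens of its nodes at depth $h$. Then $\sum_{h\le H}|D_h|\le kH$. Accepted length at least $h$ requires that $D_h$ meet $\operatorname{supp}p$. By concavity,

$$\sum_{h=1}^H\operatorname{cov}(D_h)\le\sum_{h=1}^H\big(1-e^{-|D_h|/k}+\varepsilon\big)\le(1-1/e+\varepsilon)H .$$

Average over the tree, which is independent of $p$. ∎

**Corollary 3.** Let the rows of the channel be the targets in the support of $\mu$. In the Yes case, use the draft tuple as shared randomness and send the position of the accepted draft. This simulates the channel exactly with $k$ messages.

In the No case, consider a protocol with $K$ messages. Fixing the shared randomness and the receiver's coins leaves a set $D$ of at most $K$ possible outputs, and $D$ is independent of the input. On input $p$, one minus the total variation error is at most the probability that the output lies in $\operatorname{supp}p$. This in turn is at most $\Pr[D\cap\operatorname{supp}p\ne\emptyset]$. Averaging over $\mu$ bounds the success probability by $1-e^{-K/k}+\varepsilon$.

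Taking $K=k$ proves the first claim. For the second, fix $\lambda\ge1$ and take $\varepsilon<e^{-\lambda}$. Then $\lambda k$ messages do not allow exact simulation in the No case. ∎

## Appendix B: Properties of SpecLayer

### B.1 Correctness

**Lemma 5.** *Let the drafts be independent with arbitrary laws $q_1,\dots,q_k$, and put $\pi_j=q_1+\dots+q_j$. For every $p$, RRS is lossless. For every $j\le k$, it accepts one of the first $j$ drafts with probability at least*

$$\gamma_j\sum_x\min\{p(x),\pi_j(x)\}.$$

*Proof.* By induction, step $i$ is reached with probability $\rho_{i-1}$, and token $x$ is accepted at that step with probability

$$\min\{\rho_{i-1}q_i(x),\,r_{i-1}(x)\}=r_{i-1}(x)-r_i(x).\tag{6}$$

The final sample contributes $r_k(x)$. These terms telescope to $p(x)$, so RRS is lossless.

Every $\rho_i$ is at most one. Hence $r_{i-1}\ge(p-\pi_{i-1})_+$, where $\pi_0=0$. Define

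$$b_i=\sum_x\min\{q_i(x),(p(x)-\pi_{i-1}(x))_+\}=\sum_x\big(\min\{p(x),\pi_i(x)\}-\min\{p(x),\pi_{i-1}(x)\}\big).$$

Summing (6) over $x$ gives $\rho_{i-1}-\rho_i\ge\rho_{i-1}b_i$.

Put $y=b_1+\dots+b_j=\sum_x\min\{p(x),\pi_j(x)\}$, which is at most one. The arithmetic–geometric mean inequality and concavity on $[0,1]$ give

$$1-\rho_j\ \ge\ 1-\prod_{i\le j}(1-b_i)\ \ge\ 1-(1-y/j)^j\ \ge\ \gamma_jy. \qquad\blacksquare$$

### B.2 Acceptance Rate

*Proof of Theorem 2.* Losslessness follows from Lemma 5. Let $R_j$ be the union of the first $j$ layers. Since $G$ is nonincreasing in $\theta$, the tie-breaking and splitting rules give $R_j=\{(x,\theta):\theta<\pi_j(x)\}$. Averaging Lemma 5 over $\mu$ yields

$$A_j\ge\gamma_j\int_{R_j}F .$$

Let $R_j^*$ be the union of the first $j$ layers built from $F$. It maximizes $\int_RF$ over all sets $R$ of measure at most $j$. By (1),

$$\mathrm{OPT}_j\le\int_{R_j^*}F.\tag{7}$$

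In the same way $\int_{R_j}G\ge\int_{R_j^*}G$. The symmetric difference of $R_j$ and $R_j^*$ has measure at most $2j$, so the Cauchy–Schwarz inequality gives

$$\int_{R_j^*}F-\int_{R_j}F\ \le\ \int\big(\mathbf 1_{R_j^*}-\mathbf 1_{R_j}\big)(F-G)\ \le\ \sqrt{2j\Delta}.$$

Combining the three displays proves the theorem. ∎

### B.3 Extra Drafts

For completeness, we give the argument of Oufkir et al. (2024, Proposition 2.1) in our notation. Take $\pi_k$ from SpecLayer with $G=F$, and draw $K$ independent drafts from $\pi_k/k$.

Given $p$, choose a probability vector $p'$ with $\min\{p,\pi_k\}\le p'\le\pi_k$. Mark each draft $x$ independently with probability $p'(x)/\pi_k(x)$. Each draft is then marked with probability $1/k$, and the first marked draft, if there is one, has law $p'$. Accept that draft with probability $\min\{p(x),\pi_k(x)\}/p'(x)$.

Token $x$ is accepted with probability

$$\big(1-(1-1/k)^K\big)\min\{p(x),\pi_k(x)\}\le p(x),$$

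so sampling from the leftover mass makes the scheme lossless. By (7), the expected acceptance rate is at least $(1-e^{-K/k})\,\mathrm{OPT}_k$.

## Appendix C: Drafters with Restricted Information

### C.1 Proof of Theorem 3(a)

*Upper bound on the ratio.* Give the rule the uniform mean, and let $\pi$ be the inclusion probabilities of its design. Put $s=\lfloor\sqrt{n/k}\rfloor\ge1$, so that $ks<n$. Let $U$ consist of the $ks$ tokens with the smallest values of $\pi$. Then $\sum_{x\in U}\pi(x)\le k^2s/n$.

Split $U$ into $k$ groups of size $s$. Let $\mu$ give weight $s/n$ to the uniform distribution on each group, and weight $1/n$ to each point mass outside $U$. The mean of this prior is uniform.

Drafting one uniform token from each group shows that $\mathrm{OPT}_k\ge ks/n$. By (1), the rule achieves at most

$$\frac sn\sum_{x\in U}\pi(x)+\frac1n\sum_{x\notin U}\pi(x)\ \le\ \Big(\frac{ks}n\Big)^2+\frac kn .$$

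Its ratio is therefore at most $ks/n+1/s\le3\sqrt{k/n}$. Taking $s=n/(2k)$ instead gives the additive gap stated after Theorem 3.

*A matching rule.* Let $a$ be the $q$-mass of the $k$ most likely tokens, and let

$$b=\mathbb E\sum_x\min\{p(x),k/n\}.$$

Top-$k$ drafting achieves $a$. By Lemma 5, $k$ independent uniform drafts achieve at least $\gamma_kb$. Choosing between the two with a fair coin achieves at least $\gamma_k(a+b)/2$.

Put $\tau=\sqrt{k/n}$, and let $\pi^*$ be the inclusion probabilities of an optimal design. At most $k/\tau$ tokens have $\pi^*(x)>\tau$, and their total $q$-mass is at most $a/\tau$. Every other token satisfies

$$\min\{p(x),\pi^*(x)\}\le\min\{p(x),\tau\}\le\tau^{-1}\min\{p(x),\tau^2\}.$$

So (1) gives $\mathrm{OPT}_k\le(a+b)/\tau$. The ratio of the rule is at least $\gamma_k\tau/2>0.3\sqrt{k/n}$. ∎

### C.2 Proof of Theorem 3(b)

Theorem 2 attains $\gamma_k$ when $k\le n$. When $k>n$, the drafter can propose every token.

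For the converse, let $n=ks$, and partition the vocabulary into $s$ blocks of size $k$. Define a prior by selecting one uniform token from each block, independently, and letting $p$ be uniform on the $s$ selected tokens. Then $\mathrm{OPT}_k=1$: draft a uniformly random block, and output its selected token.

The function $F$ is the same for every partition, so the rule uses the same $Q$ for all of them. If the partition is chosen uniformly, then $\operatorname{supp}p$ is a uniform $s$-subset of $\mathcal V$. It misses any fixed set of at most $k$ tokens with probability at least

$$\prod_{i=0}^{k-1}\frac{n-s-i}{n-i},$$

which tends to $(1-1/k)^k$ as $s\to\infty$. By (2), some partition holds the rule's expected acceptance rate to at most $\gamma_k+o(1)$. ∎
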